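# The Sharp Outlier Tolerance of Federated Robust Matrix Completion and PCA When Only Rows Are Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for robust PCA and robust low rank matrix completion (LRMC) limit the number of outliers in every row and in every column. In a federated problem each column belongs to one node, and the only shared unknown is the column span. We ask what happens when the limit on columns is dropped. For a $\mu$-incoherent rank-$r$ matrix sampled at rate $p$, we show, under explicit sampling conditions, that the span can be recovered up to an outlier fraction per row of

$$\alpha^*=\frac{p}{2\mu^2r(r+p)},$$

and not beyond. The constant is attained in polynomial time for $p=1$ and for all small $p$. For every $p$, a federated gradient method comes within a constant factor of $\alpha^*$, with constant step size and no sample splitting. If the outliers are fixed before sampling, it tolerates a fraction of order $1/r^2$, which is also order-wise optimal.

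## 1 Introduction

Anonymous (2026) introduced Gen-AltGDmin-KLL, a federated algorithm that learns the column span of a low rank matrix from incomplete and corrupted entries. Its row thresholds are computed globally, so the outliers of a row may all sit at one node. Every column, however, must be almost clean. One node with one badly corrupted column voids the guarantee for everyone.

Such a column cannot be recovered, but the span may not need it. How much is the column half of the outlier assumption worth? We find that it is worth a factor of order $r$ for robust PCA, and that with missing entries its absence costs a further factor of $1/p$.

### 1.1 Problem setting and assumptions

Let $\Theta^*=U^*\Sigma^*V^{*\top}\in\mathbb R^{n\times d}$ be the reduced SVD of a rank-$r$ matrix. We observe

$$Y=\Pi_\Phi(\Theta^*+S^*),\tag{1}$$

where $\Pi_\Phi$ keeps the entries in $\Phi$ and zeroes the rest. The nonzero entries of $S^*$ are the outliers.

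**Notation.** $\Phi^j$ and $\Phi_k$ are the observed positions in row $j$ and column $k$. Let $N=\max(n,d)$ and $\tau=d/(\mu^2r)$. For orthonormal bases, $\mathrm{SD}(U,U^*)=\|(I-UU^\top)U^*\|_F$. Constants $c,C$ may depend on $\mu$, $\kappa$ and the margin $\gamma$ used below.

**Assumption 1 (Incoherence).** The rows of $U^*$ have norm at most $\mu\sqrt{r/n}$, and the rows $v_k$ of $V^*$ have norm at most $\mu\sqrt{r/d}$. The scale is chosen so that $\Lambda=\Sigma^*/\sqrt{nd}$ has its diagonal in $[1/\kappa,1]$.

**Assumption 2 (Sampling).** After $\Theta^*$ is fixed, each position enters $\Phi$ independently with probability $p$.

**Assumption 3 (Outliers limited in rows only).** Row $j$ has at most $\alpha|\Phi^j|$ observed outliers. They may depend on $\Theta^*$ and $\Phi$.

This is the outlier assumption of Anonymous (2026) with its column half removed. We also consider a weaker adversary.

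**Assumption 3′ (Oblivious outliers).** $S^*$ is fixed before $\Phi$ and has at most $\alpha d$ nonzeros per row.

For robust LRMC we assume throughout that

$$m:=p\min(n,d)\ge Cr^2\log N.\tag{2}$$

**Federation.** The columns are divided among the nodes in any way. A server must learn the span of $U^*$.

**Table 1.** Outlier fractions that allow exact recovery of the span. Entries without $\mu$ are orders of magnitude.

| Method | Limit per column | Tolerance per row |
|---|---|---|
| AltProj ($p=1$) | $1/r$ | $1/r$ |
| FactGD, Gen-AltGDmin-KLL | $1/r^{3/2}$ | $1/r^{3/2}$ |
| Outlier Pursuit ($p=1$), applied directly | none | $1/(nr)$ |
| Theorem 2.1 ($p=1$) | none | $1/(2\mu^2r(r+1))$, sharp |
| Theorem 2.2 | none | $p/(2\mu^2r(r+p))$, sharp |
| Theorem 2.3 (oblivious outliers) | none | $1/r^2$, optimal order |

### 1.2 Related work

Convex relaxation (Hsu et al., 2011) and AltProj (Netrapalli et al., 2014) tolerate an outlier fraction of order $1/r$. FactGD (Yi et al., 2016) and Gen-AltGDmin-KLL handle missing entries and tolerate order $r^{-3/2}$. All of these guarantees restrict both rows and columns.

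Outlier Pursuit (Xu et al., 2012) allows a fraction of order $1/r$ of the columns to be arbitrary, provided that the others are entirely clean. Chen et al. (2016) extend it to missing entries and show that the tolerable fraction must shrink with $p$. That is the closest precedent for our factor $p$. Under Assumption 3, however, every column may contain outliers.

A budget per variable also appears in the study of cellwise outliers. Raymaekers & Rousseeuw (2024) bound breakdown values by moving every data point onto a hyperplane, changing one cell per point and sharing the changes among the variables. Our lower bounds build on that idea.

Without outliers, Hariri (2026) gives a nonconvex algorithm whose sample cost is linear in $r$. Condition (2) retains the $r^2$ of FactGD.

### 1.3 Contributions

We determine the outlier tolerance under Assumption 3, including its constant, and give algorithms that attain it. We know of no earlier exact recovery threshold for this model. The lower bound already holds when only a fraction $2/r$ of each column may be corrupted. So, for robust PCA, relaxing the usual column limit by a constant factor costs as much as removing it.

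**Novelty.** (1) Our gradient method clips residuals by row quantiles when updating rows, and by column quantiles when updating columns. We show that it converges on the mostly clean rows and columns, whatever happens on the others.

(2) To reach the exact constant, each node then refits each column from only $r$ randomly chosen entries. This converts a budget per row into a bound on the total number of wrong columns, with no loss in the constant.

(3) The lower bound attacks one row through the columns that observe it. Every other row pays for only a fraction $p$ of this attack.

Several tools are borrowed. Repeated deletion of high-leverage points is due to Dunagan & Vempala (2004). Quantile truncation of gradients appears in Li et al. (2020), and alignment over all factorizations in Ma et al. (2021). Computing row quantiles from merged sketches is the idea of Anonymous (2026).

## 2 Federated Robust LRMC and PCA Without Column Limits

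### 2.1 More notation and definitions

Call vectors $a_1,\dots,a_M$ **$\tau$-spread** if $\langle a_k,v\rangle^2\le\tau^{-1}\sum_l\langle a_l,v\rangle^2$ for all $k$ and $v$. The vectors $v_k$ are $\tau$-spread, and linear maps preserve the property. Deleting $t<\tau$ of the vectors leaves at least $1-t/\tau$ times their Gram matrix, and hence preserves their span.

**Procedure Peel$(a_1,\dots,a_M;\tau,\gamma,\zeta)$.** Set $\varrho=4M\zeta^2/\gamma$ and repeat the following.

1. Form $G=\varrho I+\sum a_ka_k^\top$ over the surviving points.
2. Give each survivor the score $a_k^\top G^\dagger a_k$, and flag it if the score exceeds $2/\tau$.
3. If the flagged scores sum to at most $\gamma/2$, return all survivors. Otherwise delete the flagged points.

**Volume sampling** from a rank-$r$ matrix $A\in\mathbb R^{M\times r}$ draws a set $I$ of $r$ rows with probability proportional to $\det(A_I)^2$. It takes polynomial time and satisfies (Avron & Boutsidis, 2013; Dereziński & Warmuth, 2018)

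$$\Pr(i\in I)=a_i^\top(A^\top A)^{-1}a_i,\qquad \mathbb E\|A_I^{-1}\|_F^2\le M\operatorname{tr}(A^\top A)^{-1}.\tag{3}$$

View $\Phi$ as a bipartite graph on the rows and columns, with adjacency $x\sim y$. For a row $x$ put $m_x=pd$ and $w_x=1/n$. For a column put $m_x=pn$ and $w_x=1/d$. A pair of factors $Z=(P,Q)$ assigns a vector $z_x\in\mathbb R^r$ to each vertex, and $\|Z\|^2=\sum_xw_x\|z_x\|^2$.

Let $R=2\mu\sqrt r$. We write $\Pi_R$ for projection onto the ball of radius $R$, and $\operatorname{clip}_\omega$ for projection onto $[-\omega,\omega]$.

### 2.2 Robust PCA

**Algorithm 1.** Start with $I=\emptyset$. For $j=1,\dots,n$:

1. Run Peel, with parameters $(\tau,\gamma,0)$, on the columns of $Y$ restricted to the rows $I\cup\{j\}$.
2. If the survivors span the whole space, add $j$ to $I$. Otherwise record the linear relation that expresses coordinate $j$ through the coordinates in $I$.

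Return the subspace of $\mathbb R^n$ defined by the recorded relations.

### 2.3 Robust LRMC

Fix small constants $\eta,c_0>0$. Let $\beta=c_0/r$, $s_x=\lceil\beta m_x\rceil$, $\gamma'=\gamma/20$ and $\tau'=(1-\gamma')p\tau$. The target accuracy is $\epsilon\in(0,1)$.

**Algorithm 2, Stage 1 (clipped gradient descent).**

1. Let $\bar Y=\operatorname{clip}_{R^2}(Y)$, and let $U_0\Lambda_0V_0^\top$ be the rank-$r$ SVD of $\bar Y/(p\sqrt{nd})$. Start from $(\sqrt nU_0\Lambda_0^{1/2},\sqrt dV_0\Lambda_0^{1/2})$, with $\Pi_R$ applied at each vertex.
2. Repeat $T$ times, simultaneously at all vertices $x$. Compute $\rho_{xy}=\langle z_x,z_y\rangle-Y_{xy}$ for $y\sim x$. Choose any $\omega_x$ between the $5s_x$-th and $3s_x$-th largest of the $|\rho_{xy}|$. Set
$$z_x\leftarrow\Pi_R(z_x-\eta g_x),\qquad g_x=\frac1{m_x}\sum_{y\sim x}\operatorname{clip}_{\omega_x}(\rho_{xy})z_y .$$

**Stage 2 (repair).** Let $P$ be the left factor from Stage 1.

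3. For each column $k$, independently volume sample $I_k$ from the rows of $P$ in $\Phi_k$. Set $\hat b_k=\Pi_R(P_{I_k}^{-1}\bar Y_{I_k,k})$.
4. For each row $j$, run Peel with parameters $(\tau',\gamma/2,\epsilon/N)$ on the points $(\hat b_k,\bar Y_{jk})$, $k\in\Phi^j$. Let $\hat u_j$ minimize $\sum(\langle u,\hat b_k\rangle-\bar Y_{jk})^2$ over the survivors.
5. Return the column span of the matrix with rows $\hat u_j$.

Column computations are local. In each gradient iteration a node uploads an $n\times r$ gradient and one quantile sketch per row, as in Gen-AltGDmin-KLL. Our results hold for every valid choice of the levels $\omega_x$. In each round of Peel a node uploads partial Gram matrices and score sums, which total $O(nr^2)$ numbers.

### 2.4 Theoretical guarantees

Running times refer to real arithmetic, with the SVD as a primitive. We begin with complete observations.

**Theorem 2.1 (Robust PCA).** *Let $p=1$, and allow an integer number $s$ of outliers in each row.*

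*(a) If $2s(r+1)<\tau$, Algorithm 1 with $\gamma=1-2s(r+1)/\tau$ returns the span of $U^*$ exactly, in deterministic polynomial time. Only the incoherence of $V^*$ is needed.*

*(b) Let $2s(r+1)>\tau$, $\mu,\kappa>1$ and $n,d\ge Cr$. Then two matrices that satisfy Assumption 1 and have different column spans can produce the same $Y$. This holds even with at most $n/r$ outliers per column.*

**Theorem 2.2 (Robust LRMC).** *Suppose Assumptions 1–3 and (2) hold, and fix $\gamma\in(0,1/2]$. There is a constant $p_0=p_0(\mu,\kappa)>0$ such that the following hold.*

*(a) Let $\alpha\le(1-\gamma)\alpha^*$, $p\le p_0$ and $T=C\log(N/\epsilon)$. With probability at least $1-C/N$, Algorithm 2 attains $\mathrm{SD}\le\epsilon$, and each call to Peel takes $O(T)$ rounds.*

*(b) Let $\alpha\le(1-\gamma)\alpha^*$ and $p^2\min(n,d)\ge Cr^3\log N$. With probability at least $1-C/N$, every matrix of rank at most $r$ that differs from $Y$ in at most $\alpha|\Phi^j|$ observed entries of each row $j$ has the column span of $U^*$.*

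*(c) Let $\alpha\ge(1+\gamma)\alpha^*$, $\mu,\kappa>1$ and $p^2d\ge Cr^2\log N$. There is an $\epsilon_0>0$, depending on the problem size, such that every estimator has $\mathrm{SD}>\epsilon_0$ with probability at least $1/3$ on some admissible instance. This holds even if at most a fraction $2/r$ of each observed column is corrupted.*

When $\min(n,d)\ge Cr^3\log N$, parts (a) and (b) together cover every $p$ allowed by (2). The condition in (c) says that the budget $\alpha^*pd$ is at least of order $\log N$. At much smaller sampling rates, Appendix D shows that even one outlier per row prevents exact recovery.

**Theorem 2.3 (Stage 1 alone).** *Suppose Assumptions 1, 2 and (2) hold. Suppose also either Assumption 3 with $\alpha\le cp/r^2$, or Assumption 3′ with $\alpha\le c/r^2$. With probability at least $1-C/N$, the span of the left factor satisfies $\mathrm{SD}\le C(1-c)^t$ after every iteration $t$.*

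The pair in Theorem 2.1(b) stays indistinguishable after sampling. The order $1/r^2$ is therefore optimal when $d\ge r^2$.

Above the threshold, the error does not grow gradually from zero.

**Proposition 2.4.** *Let $p=1$, $\mu,\kappa>1$, $n\ge Cr$ and $d\ge Cr^2$. For $(1+\gamma)\alpha^*\le\alpha\le1/r$, the minimax value of the spectral error $\|(I-UU^\top)U^*\|$ is of order $\sqrt{\alpha r}$.*

**Comparisons: advantages and limitations.** Compared with Gen-AltGDmin-KLL, Stage 1 needs no column limit and no sample splitting, and its sample cost has no factor $\log(1/\epsilon)$. Its row tolerance is smaller, which Theorem 2.2(c) shows to be unavoidable.

For $p_0<p<1$, we reach the exact constant only by exhaustive search. Under Assumption 3′ with $p<1$, we determine only the order of the tolerance. We do not treat dense noise, and we report no experiments.

## 3 Proof Outline

### 3.1 Upper bounds

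An $r$-dimensional subspace is determined by linear relations that each involve at most $r+1$ coordinates. On $r+1$ rows, at most $(r+1)s$ columns are corrupted, and Peel corrects fewer than $\tau/2$ corrupted points. This proves Theorem 2.1(a); see Appendix A.

With missing entries, a fixed set of $r+1$ rows is rarely observed together. Stage 1 instead recovers all but $O(\log N)$ rows of a left factor (Appendix B and Lemma C.1). Each column can then use its own set of $r$ rows.

Leverage scores sum to $r$, so at most about $\alpha dr$ of these sets contain an outlier. In the worst case, row $j$ observes all the affected columns and has $\alpha pd$ outliers of its own. Its observed columns are about $p\tau$-spread. Peel therefore succeeds when

$$\alpha dr+\alpha pd<p\tau/2,$$

which is the condition $\alpha<\alpha^*$. See Appendix C.

### 3.2 Lower bounds

Changing one row of the left factor can affect as few as about $p\tau$ observed entries. Each affected entry can be left as a discrepancy in that row, or canceled by altering its column on any one of $r$ disjoint groups of rows. Sharing the discrepancies between two hypotheses gives the same count as above. See Appendix D.

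## A Proving Theorem 2.1(a)

**Lemma A.1 (Peeling).** *Let $a_1^*,\dots,a_M^*$ be $\tau$-spread with span $W$, where $\tau\le M$, and let $\gamma\in(0,1]$. Call $k$ good if $\|a_k-a_k^*\|\le\zeta$. Suppose at most $t\le(1-\gamma)\tau/2$ indices are not good. Then Peel deletes no good point, and for every $\nu\perp W$,*

$$\sum_{k\text{ surviving}}\langle a_k,\nu\rangle^2\le10M\zeta^2\|\nu\|^2/\gamma^2.$$

*Proof.* The good $a_k^*$ are $(\tau-t)$-spread. Suppose no good point has yet been deleted. For good $k$ and any $v$,

$$|\langle a_k,v\rangle|\le\zeta\|v\|+\frac{\sqrt{v^\top Gv-\varrho\|v\|^2}+\sqrt M\zeta\|v\|}{\sqrt{\tau-t}}
\le\frac{\sqrt{v^\top Gv-\varrho\|v\|^2}+2\sqrt M\zeta\|v\|}{\sqrt{\tau-t}}.$$

Use $(a+b)^2\le(1+\gamma)(a^2+b^2/\gamma)$ and $\tau-t\ge(1+\gamma)\tau/2$. This gives $\langle a_k,v\rangle^2\le(2/\tau)v^\top Gv$. The score of $k$ is the supremum of $\langle a_k,v\rangle^2/v^\top Gv$, so $k$ is not flagged.

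At termination, the bad survivors have total score at most $2t/\tau+\gamma/2\le1-\gamma/2$. Hence

$$\nu^\top G\nu\le(\varrho+M\zeta^2)\|\nu\|^2+(1-\gamma/2)\,\nu^\top G\nu .$$

Rearranging proves the claim. ∎

**Proof of Theorem 2.1(a).** Assume inductively that $I$ indexes a basis of the rows of $\Theta^*$ processed so far. Then $|I|\le r$, so at most $s(r+1)$ columns are corrupted on $I\cup\{j\}$. The clean restricted columns are linear images of the $v_k$, and so are $\tau$-spread.

By Lemma A.1 with $\zeta=0$, the survivors lie in the clean span. They include all uncorrupted columns, so they span it. Step 2 therefore acts as it would on $\Theta^*$. At the end, the $n-r$ recorded relations are independent and hold on the span of $U^*$, so they define it. Each call to Peel takes at most $d+1$ rounds. ∎

## B Proving Theorem 2.3

### B.1 Main lemmas

Let $\mathbb T=\{U^*A^\top+BV^{*\top}\}$ be the tangent space. Under (2), the following hold with probability at least $1-C/N$. For Theorem 2.3 take $\gamma'=1/40$.

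**(E1)** Each vertex $x$ has degree within $(1\pm\gamma')m_x$. This is a Chernoff bound.

**(E2)** $p^{-1}\|\Pi_\Phi X\|_F^2\in(1\pm\gamma')\|X\|_F^2$ for all $X\in\mathbb T$ (Candès & Recht, 2009, Theorem 4.1). Taking $X$ supported on one row shows that $\sum_{k\in\Phi^j}v_kv_k^\top$ has eigenvalues in $(1\pm\gamma')p$. The analogue holds for columns. In particular, $(v_k)_{k\in\Phi^j}$ is $\tau'$-spread.

**(E3)** With $\mathbf J$ the all-ones matrix,

$$\|p^{-1}\Pi_\Phi\Theta^*-\Theta^*\|\le C\sqrt{ndr\log N/m},\qquad\|p^{-1}\Pi_\Phi\mathbf J-\mathbf J\|\le C\sqrt{nd\log N/m}.$$

Both follow from the matrix Bernstein bound (Chen, 2015, Lemma 2). For a fixed matrix with entries bounded by $a$ and row and column norms bounded by $b$, it bounds the deviation by $C(a\log N/p+b\sqrt{\log N/p})$.

Let $\mathcal M=\{(P,Q):PQ^\top=\Theta^*\}$ and $Z^*=(P^*,Q^*)=(\sqrt nU^*\Lambda^{1/2},\sqrt dV^*\Lambda^{1/2})$. The next two lemmas are deterministic given (E1)–(E3).

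**Lemma B.1 (Initialization).** *Let $c_1$ be a small constant, and let the constant in (2) be large enough in terms of $c_1$. If every row has at most $c_1pd/r^2$ observed outliers, then $\|Z_0-Z^*O\|\le C\sqrt{c_1}$ for some orthogonal $O$.*

**Lemma B.2 (Convergence outside an exceptional set).** *Suppose the conclusion of Lemma B.1 holds with $c_1$ small enough. Let $\mathcal X$ be a set of vertices. Suppose each $x\notin\mathcal X$ has at most $2s_x$ edges that are outliers or lead to $\mathcal X$. Then for every $t$ there is $Z^\circ_t=(P^\circ,Q^\circ)\in\mathcal M$ with*

$$\sum_{x\notin\mathcal X}w_x\|z_{t,x}-z^\circ_{t,x}\|^2\le(1-c)^{2t}.$$

*Its vectors have norm at most $R$, and $P^{\circ\top}P^\circ/n$ and $Q^{\circ\top}Q^\circ/d$ have eigenvalues in $[c,C]$.*

The constants are chosen in the order $\eta$, $c_0$, $c_1$, and then the constant in (2). The first three depend only on $\mu$ and $\kappa$, and we take $c_1\le c_0$.

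### B.2 Proof of Theorem 2.3

Under Assumption 3, each row has at most $2\alpha pd$ observed outliers. Let $H$ be the set of columns with more than $\beta pn$ observed outliers. Counting outliers gives

$$|H|\le2\alpha d/\beta.\tag{4}$$

If $\alpha\le cp/r^2$, then $|H|\le\beta pd$, and both lemmas apply with $\mathcal X=H$.

Under Assumption 3′, let $H$ be the fixed set of columns of $S^*$ with more than $\beta n/2$ nonzeros. Then $|H|\le2\alpha d/\beta\le\beta d/2$. By Chernoff bounds and (2), with probability at least $1-C/N$:

- each row observes at most $\beta pd$ columns of $H$ and at most $c_1pd/r^2$ outliers;
- each column outside $H$ has at most $\beta pn$ observed outliers.

Both lemmas again apply with $\mathcal X=H$.

In either case no row is exceptional, so $\mathrm{SD}\le\|P_t-P^\circ\|_F/\sigma_{\min}(P^\circ)\le C(1-c)^t$. ∎

### B.3 Proof of Lemma B.1

Clean entries have magnitude at most $R^2/4$ and are not clipped. So $\bar S=\bar Y-\Pi_\Phi\Theta^*$ has entries bounded by $2R^2$, with at most $c_1pd/r^2$ nonzeros per row and $2pn$ per column. The Schur test and (E2) give, respectively,

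$$\|p^{-1}\bar S\|\le C\sqrt{c_1nd},\qquad\|\Pi_{\mathbb T}(p^{-1}\bar S)\|_F\le\sqrt{2/p}\,\|\bar S\|_F\le C\sqrt{c_1nd}.$$

Let $D=p^{-1}\bar Y-\Theta^*$. By (E3) and (2), each of $\|D\|$, $\|DV^*\|_F$ and $\|D^\top U^*\|_F$ is at most $C\sqrt{c_1nd}$. Wedin's theorem gives

$$\|V_0V_0^\top-V^*V^{*\top}\|_F\le C\,\frac{\|DV^*\|_F+\|D^\top U^*\|_F}{\sigma_r(\Theta^*)-\|D\|}\le C\sqrt{c_1}.$$

The rank-$r$ truncation $\Theta_0$ of $\Theta^*+D$ satisfies

$$\Theta_0-\Theta^*=DV^*V^{*\top}+(\Theta^*+D)(V_0V_0^\top-V^*V^{*\top}).$$

Hence $\|\Theta_0-\Theta^*\|_F\le C\sqrt{c_1nd}$.

We now use Tu et al. (2016, Lemma 5.14). If $A,B$ have rank $r$ and $\|A-B\|\le\sigma_r(A)/2$, their balanced SVD factors have squared Frobenius distance at most $C\|A-B\|_F^2/\sigma_r(A)$, after a common rotation. Apply this to $\Theta^*/\sqrt{nd}$ and $\Theta_0/\sqrt{nd}$. The projection $\Pi_R$ can only reduce the distance to $Z^*O$. ∎

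### B.4 Proof of Lemma B.2

Replace $Z^*$ by $Z^*O$. Every element of $\mathcal M$ has the form $(P^*G,Q^*G^{-\top})$. If it is within $1/(2\sqrt\kappa)$ of $Z^*$, then $G$ and $G^{-\top}$ are within $1/2$ of $I$. It then has the norm and eigenvalue bounds in the lemma. Call such an element *regular*.

We define a sequence $\tilde Z_t$ that agrees with $Z_t$ outside $\mathcal X$. Start with $\tilde Z_0=Z_0$. Let $Z_t^\circ$ be a nearest point to $\tilde Z_t$ in the closed set $\mathcal M$, and let $\delta_t=\|\tilde Z_t-Z_t^\circ\|$. For $x\in\mathcal X$, set $\tilde z_{t+1,x}=z^\circ_{t,x}$.

It suffices to prove that, if $Z_0^\circ,\dots,Z_t^\circ$ are regular and $\delta_t^2\le c_0/2$, then

$$\|\tilde Z_{t+1}-Z_t^\circ\|\le(1-c)\delta_t.\tag{5}$$

Indeed, (5) gives $\delta_{t+1}\le(1-c)\delta_t$ and $\|Z_{t+1}^\circ-Z_t^\circ\|\le2\delta_t$. Summing gives $\|Z_{t+1}^\circ-Z^*\|\le C\sqrt{c_1}$, so the hypotheses persist for small $c_1$.

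Drop the index $t$. Write $E=\tilde Z-Z^\circ=(E_P,E_Q)$, with vectors $e_x$ of norm at most $2R$.

*The linearized step.* Put

$$\ell_{xy}=\langle e_x,z_y^\circ\rangle+\langle z_x^\circ,e_y\rangle,\qquad(\mathcal AE)_x=\frac1{m_x}\sum_{y\sim x}\ell_{xy}z_y^\circ.$$

Since $w_x/m_x=1/(pnd)$, the operator $\mathcal A$ is self-adjoint, and

$$\langle E,\mathcal AE\rangle=\frac{\|\Pi_\Phi X\|_F^2}{pnd},\qquad X=E_PQ^{\circ\top}+P^\circ E_Q^\top\in\mathbb T.$$

This identity holds for arbitrary $E$, so (E2) gives $\|\mathcal A\|\le C$.

For our $E$, differentiate the squared distance along the curves $(P^\circ e^{sA},Q^\circ e^{-sA^\top})$ in $\mathcal M$. Minimality gives $P^{\circ\top}E_P/n=E_Q^\top Q^\circ/d$. The two summands of $X$ therefore have inner product $(d/n)\|P^{\circ\top}E_P\|_F^2\ge0$. Thus $\langle E,\mathcal AE\rangle\ge c\delta^2$, and for small constant $\eta$,

$$\|E-\eta\mathcal AE\|\le(1-c\eta)\delta.\tag{6}$$

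*Clipping.* Fix $x\notin\mathcal X$, and put $h_{xy}=\ell_{xy}+\langle e_x,e_y\rangle$. Write $|h|_x^2=m_x^{-1}\sum_{y\sim x}h_{xy}^2$, and similarly for $\ell$.

On all but $2s_x$ edges at $x$, we have $\rho_{xy}=h_{xy}$ and $z_y=\tilde z_y$. So at least $s_x$ edges have $|h_{xy}|\ge\omega_x$, which gives $s_x\omega_x^2\le m_x|h|_x^2$.

The vector $\operatorname{clip}_{\omega_x}(\rho_{xy})z_y-h_{xy}\tilde z_y$ is nonzero on at most $7s_x$ edges. Its norm is at most $R(\omega_x+|h_{xy}|)$. By Cauchy–Schwarz,

$$\Big\|g_x-\frac1{m_x}\sum_{y\sim x}h_{xy}\tilde z_y\Big\|\le10R\sqrt{s_x/m_x}\,|h|_x\le C\sqrt{c_0}\,|h|_x.\tag{7}$$

*Vertices with accurate neighbors.* Call $x$ *calm* if $m_x^{-1}\sum_{y\sim x}\|e_y\|^2\le c_0$. Then $|h-\ell|_x\le\sqrt{c_0}\|e_x\|$. Moreover,

$$h_{xy}\tilde z_y-\ell_{xy}z_y^\circ=h_{xy}e_y+(h_{xy}-\ell_{xy})z_y^\circ,$$

and $m_x^{-1}\sum_{y\sim x}z_y^\circ z_y^{\circ\top}\preceq CI$ by (E2). Together with (7), this shows for calm $x\notin\mathcal X$ that

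$$\|g_x-(\mathcal AE)_x\|\le C\sqrt{c_0}\,(|\ell|_x+\|e_x\|).\tag{8}$$

Here $\sum_xw_x|\ell|_x^2=2\langle E,\mathcal AE\rangle\le C\delta^2$.

*The other vertices.* The average of $\|e_y\|^2$ over either side of the graph is at most $\delta^2\le c_0/2$. By the second bound in (E3) and Chebyshev's inequality, the vertices that are not calm have total weight at most

$$\frac{C\log N}{c_0^2m}\sum_yw_y\|e_y\|^4\le\frac{Cr\log N}{c_0^2m}\,\delta^2.$$

After the update, each of them is within $2R$ of $z_x^\circ$.

*Combining.* Exceptional vertices contribute nothing to the left side of (5). The map $\Pi_R$ is nonexpansive and fixes $z_x^\circ$. So (6) and (8) bound that side by

$$\Big(1-c\eta+C\eta\sqrt{c_0}+C\sqrt{r^2\log N/(c_0^2m)}\Big)\delta.$$

Taking $c_0$ small and then the constant in (2) large proves (5). ∎

## C Proving Theorem 2.2(a) and (b)

We work on (E1)–(E3). The hypothesis on $\alpha$ reads

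$$\alpha d(r+p)\le(1-20\gamma')p\tau/2.\tag{9}$$

### C.1 Proof of part (a)

**Lemma C.1 (Few rows are lost in Stage 1).** *Let $p\le p_0:=\min(c_1,c_0^2/e^2)$. Except with probability $1/N$, Lemma B.2 applies with $\mathcal X=H\cup F$, where $H$ is the set in (4) and $F$ is a set of at most $C\log N$ rows.*

*Proof.* Since $\alpha\le p/(2r^2)$, each row has at most $c_1pd/r^2$ observed outliers, so Lemma B.1 applies. By (4), $|H|\le h:=pd/(c_0r)$. Let $F$ be the set of rows with more than $\beta pd=c_0^2h$ observed entries in $H$.

Put $f=\lceil4c_0^{-2}\log N\rceil$. By (2), $f\le\min(h,\beta pn)$. A fixed $f\times\lfloor h\rfloor$ submatrix has at most $c_0^2fh/e^2$ observed entries in expectation. It has $c_0^2fh$ or more with probability at most $e^{-c_0^2fh}\le N^{-4h}$. There are at most $N^{2h}$ such submatrices. So, except with probability $1/N$, we have $|F|<f$ however $H$ depends on $\Phi$.

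A row outside $F$ has at most $\beta pd$ outliers and at most $\beta pd$ edges to $H$. A column outside $H$ has at most $\beta pn$ outliers and at most $\beta pn$ edges to $F$. ∎

Let $\zeta=\epsilon/N$ and $Z^\circ=Z^\circ_T$. With $T=C\log(N/\epsilon)$, every row $j\notin F$ has $\|z_j-z_j^\circ\|\le\zeta/(N^2\sqrt rR)$.

*Counting wrong columns.* Put $G^\circ=P^{\circ\top}P^\circ$ and $\pi_j=z_j^\top(G^\circ)^{-1}z_j$. Then $\pi_j\le Cr/n$ and $\sum_{j\notin F}\pi_j\le(1+\gamma')r$. By (2), $|F|R^2$ is a sufficiently small multiple of $pn$, so (E2) gives

$$\sum_{j\in\Phi_k}z_jz_j^\top\succeq(1-2\gamma')pG^\circ .$$

By (3), $\Pr(j\in I_k)\le\pi_j/((1-2\gamma')p)$ for $j\in\Phi_k$.

Call column $k$ *spoiled* if $I_k$ contains an outlier of that column or a row of $F$. Row $j$ has at most $(1+\gamma')\alpha pd$ observed outliers and at most $2pd$ observed entries. The expected number of spoiled columns is therefore at most

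$$\frac{(1+\gamma')^2}{1-2\gamma'}\alpha dr+\frac{Crd\log N}{n}\le(1+5\gamma')\alpha dr+\gamma'p\tau,$$

where the last step uses (2). Given Stage 1, the sets $I_k$ are independent, and $p\tau\ge C\log N$. By a Chernoff bound, the count exceeds this value by more than $\gamma'p\tau$ with probability at most $1/N$.

By (3), $\mathbb E\|P_{I_k}^{-1}\|_F^2\le Cr$. So with probability at least $1-C/N$, all these inverses have norm at most $N^2$. For an unspoiled column, $\bar Y_{I_k,k}=P^\circ_{I_k}z_k^\circ$, and hence $\|\hat b_k-z_k^\circ\|\le\zeta$.

*Recovering a row.* Fix any row $j$, possibly in $F$. The points $a_k^*=(z_k^\circ,\Theta^*_{jk})$, $k\in\Phi^j$, are $\tau'$-spread and orthogonal to $\nu=(z_j^\circ,-1)$. An input point of Peel is good unless its column is spoiled or $(j,k)$ is an outlier. By (9), the number of bad points is at most

$$(1+5\gamma')\alpha d(r+p)+2\gamma'p\tau\le(1-11\gamma')p\tau/2\le(1-\gamma/2)\tau'/2.$$

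By Lemma A.1, the squared residual of $z_j^\circ$ on the survivors is at most $Cpd\,\zeta^2R^2$. All good points survive. Their vectors $z_k^\circ$ retain at least half of the Gram matrix over $\Phi^j$, so the surviving design satisfies $\sum\hat b_k\hat b_k^\top\succeq cpd\,I$. Thus $\|\hat u_j-z_j^\circ\|\le CR\zeta$ for every $j$, and $\mathrm{SD}\le CR\zeta\le\epsilon$.

*Number of rounds.* Since $\det(I-A)\le e^{-\operatorname{tr}A}$ for $0\preceq A\preceq I$, each deletion round lowers $\log\det G$ by at least $\gamma/4$. Factor $\det G$ as the determinant of its leading $r\times r$ block times the scalar Schur complement.

The block stays above $cpd\,I$ and loses trace at most $\tau'R^2\le Cpd$. Its log determinant therefore falls by at most $C$. The Schur complement stays in $[\varrho,\varrho+|\Phi^j|R^4]$. So there are $O(\log(N/\epsilon))$ rounds. ∎

### C.2 Proof of part (b)

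We may assume equality in (9). Give each position $(j,k)$ the weight $\|u^{*j}\|^2\le\mu^2r/n$, where $u^{*j}$ is row $j$ of $U^*$. Put $w=2(1+4\gamma')\alpha dr\ge cpd/r$.

A list of $M$ polynomials of degree at most $D$ in $v$ variables has at most $\binom{MD+v}{v}$ zero patterns (Rónyai et al., 2001). So matrices of rank at most $2r$ have at most $\exp(CrN\log N)$ different supports.

Fix one such support $\Psi$ of weight at least $w$. By a Chernoff bound, $\Psi\cap\Phi$ has weight greater than $(1-\gamma')pw$, except with probability $\exp(-cp^2nd/r^2)$. The sampling hypothesis lets us take a union bound over all these supports.

Now let $\Theta'$ be a matrix as in the statement, and let $\Psi$ be the support of $\Theta'-\Theta^*$. Each row of $\Psi\cap\Phi$ has at most $2(1+\gamma')\alpha pd$ entries. So $\Psi\cap\Phi$ has weight at most $(1-\gamma')pw$, and therefore $\Psi$ has weight less than $w$.

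By (3), the weight of $\Psi$ is the expected number of its entries in rows volume sampled from $U^*$. Hence there is a set $I$, with $U^*_I$ invertible, on whose rows $\Theta'$ and $\Theta^*$ differ in fewer than $w$ columns.

Fix a row $j$. Let $J\subseteq\Phi^j$ be the set of columns on which the two matrices agree in all rows of $I\cup\{j\}$. By (9),

$$|\Phi^j\setminus J|\le w+2(1+\gamma')\alpha pd<\tau'.$$

So $\Theta^*_{I,J}=\Theta'_{I,J}$ has rank $r$. The rows in $I$ thus form a row basis of each matrix. The coefficients of row $j$ in this basis are determined by the columns in $J$, so they are the same for both matrices. As $j$ was arbitrary, the column spans coincide. ∎

## D Proving the Lower Bounds

### D.1 The construction

Take disjoint sets of rows $A_0,A_1,\dots,A_r$, where $A_1,\dots,A_r$ each have size $a=\lfloor(n-|A_0|)/r\rfloor$. Take disjoint sets of columns $K_1,\dots,K_r$, each of size $q$. Unused rows and columns are zero. Let $\mathbf e_g$ be the standard basis of $\mathbb R^r$, and put $u=\mathbf 1/\sqrt r$ and $u'=u+\lambda\mathbf e_1$ with $\lambda>0$.

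The matrices $P$ and $P'$ both have rows $\mathbf e_g$ on $A_g$, for $g\ge1$. On $A_0$, the rows of $P$ are $u$ and those of $P'$ are $u'$. Their column spans differ.

Let $b_k=\mathbf e_g$ for $k\in K_g$. For nonempty $J\subseteq[r]$, define

$$\Gamma_Jb=b-\frac{\lambda\langle\mathbf e_1,b\rangle}{\langle u',\mathbf 1_J\rangle}\mathbf 1_J .$$

Then $\langle u',\Gamma_Jb\rangle=\langle u,b\rangle$ and $\|\Gamma_J-I\|\le\lambda\sqrt{r/|J|}$. Put $\Gamma_\emptyset=I$.

Assign a set $J_k$ to each $k\in K_1$, and put $J_k=\emptyset$ for all other columns. Let $\Theta$ and $\Theta'$ have columns $Pb_k$ and $P'\Gamma_{J_k}b_k$. They agree outside $K_1$. In a column $k\in K_1$, they differ:

- only on $A_0$, if $J_k=\emptyset$;
- only on $\bigcup_{g\in J_k}A_g$, otherwise.

Form $Y$ by copying the observed entries on which they agree. Along each row, take the observed entries on which they differ alternately from $\Theta$ and $\Theta'$. A row with $\Delta$ observed differences then has at most $\lceil\Delta/2\rceil$ outliers under either hypothesis.

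Unless stated otherwise, $A_0=\{1\}$ and $q=\lfloor\tau\rfloor+1$. For $\mu,\kappa>1$ and $n,d\ge Cr$, these sets fit in the matrix. We have $P^\top P=aI+uu^\top$ and $\sum b_kb_k^\top=qI$. So, after scaling, $\Theta$ satisfies Assumption 1 with strict inequalities. With the same scaling, so does every matrix obtained by a small enough perturbation of its factors.

### D.2 Proof of Theorem 2.1(b)

Take $\lambda$ small. Divide $K_1$ evenly among the $r+1$ choices $\emptyset,\{1\},\dots,\{r\}$. The integer $2s(r+1)$ exceeds $\tau$, so it is at least $q$. Each row therefore has at most $2s$ differences. The differences in a column lie in one group, which has at most $n/r$ rows. ∎

### D.3 Proof of Theorem 2.2(c)

*The budget.* Let $M=|K_1\cap\Phi^1|$. Among these $M$ columns, assign $\emptyset$ to at most $\lceil Mp/(r+p)\rceil$, and each singleton to at most $\lceil M/(r+p)\rceil$. Use a rule that depends only on $\Phi^1$. Assign $\emptyset$ to the remaining columns, which then show no observed difference.

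Row 1 has at most $\lceil Mp/(r+p)\rceil$ observed differences. Given $\Phi^1$, the count in any other row is dominated by $\operatorname{Bin}(\lceil M/(r+p)\rceil,p)$. Also $M\sim\operatorname{Bin}(q,p)$ and $p^2\tau/(r+p)\ge C\log N$. So with probability at least $1-C/N$, every row has at most

$$(1+\gamma/2)\,\frac{p^2\tau}{r+p}=2(1+\gamma/2)\,\alpha^*pd$$

observed differences. By (E1), half of this, rounded up, is at most $\alpha|\Phi^j|$.

By (2), with probability at least $1-C/N$, no group holds more than a fraction $2/r$ of any observed column. These events depend only on $\Phi$. If one fails, the adversary adds no outliers.

*Independence from the sample.* As constructed, $\Theta'$ depends on $\Phi$, which Assumption 2 forbids. To correct this, draw the $b_k$, $k\in K_1$, independently and uniformly from a small ball around $\mathbf e_1$, before drawing $\Phi$. Compare two experiments.

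1. The true columns are $Pb_k$. The adversary forms $Y$ from the pair $(Pb_k,\;P'\Gamma_{J_k}b_k)$.
2. The true columns are $P'b_k$. The adversary forms $Y$ from the pair $(P\Gamma_{J_k}^{-1}b_k,\;P'b_k)$.

Both are admissible for small $\lambda$. Given $\Phi$ in the events above, the data are the same function of $(b_k)$ in the first experiment and of $(\Gamma_{J_k}^{-1}b_k)$ in the second. As $\lambda\to0$, each $\Gamma_J\to I$, so the total variation distance between these two laws tends to zero.

Fix $\lambda>0$ so that the laws of $(\Phi,Y)$ in the two experiments are within $1/3$ in total variation. Let $\epsilon_0$ be one third of the distance between the spans of $P$ and $P'$. No estimate is within $\epsilon_0$ of both, so the two failure probabilities sum to at least $2/3$. Averaging over $(b_k)$ gives a fixed true matrix with failure probability at least $1/3$. ∎

**Remark (one outlier per row).** Let $n=d$ and $pn=o(n^{1/3})$, with (2) still in force. Assign singletons to all $M\le2pn$ columns. The probability that some row observes three differences is at most $n(2pn)^3p^3+o(1)=o(1)$. The same argument then rules out exact recovery with only one outlier per row.

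### D.4 Proof of Proposition 2.4

*Upper bound.* Choose any $\Theta'$ that satisfies Assumption 1 and differs from $Y$ in at most $\alpha d$ entries per row. Let $X=\Theta'-\Theta^*$ have columns $x_k$, with supports $\Psi_k$. Each row of $X$ has at most $2\alpha d$ nonzeros, and $\|x_k\|\le2\mu\sqrt{nr}$. For a unit vector $\nu$,

$$\|\nu^\top X\|^2\le\sum_k\|\nu_{\Psi_k}\|^2\|x_k\|^2\le8\mu^2\alpha r\,nd.$$

The column span of $\Theta'$ has spectral error at most $\|X\|/\sigma_r(\Theta^*)\le C\sqrt{\alpha r}$.

*Lower bound.* In the construction take $|A_0|=\lceil c_2n/r\rceil$ and $q=\lceil(1+c_2)\tau\rceil$, for a small constant $c_2$.

If $\alpha<4\alpha^*$, use the assignment of D.2 and put $t=1$. Otherwise put $t=\min(r,\lfloor\alpha/(4\alpha^*)\rfloor)$, and assign consecutive cyclic intervals $J_k\subseteq[r]$ of length $t$. Each group is then used at most $\lceil qt/r\rceil$ times. In both cases $t\ge c\alpha r^2$. Since $d\ge Cr^2$, each row has at most $\alpha d$ outliers under either hypothesis.

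Take $\lambda=c_3\sqrt{t/r}$, with $c_3$ small compared with $c_2$. Each $b_k$ with $k\in K_1$ moves by at most $c_3$. The right factor of $\Theta'$ therefore has singular values in $(1\pm c_3)\sqrt q$ and leverage scores at most $(1+c_3)^2/((1-c_3)^2q)\le1/\tau$. Both left factors have singular values in $[1,1+Cc_2]\sqrt a$ and rows of norm at most $1+c_3$. So both matrices satisfy Assumption 1 after a common scaling.

Finally, let $\Pi$ project onto the span of $P$. Then $\|\Pi\mathbf 1_{A_0}\|^2\le|A_0|^2/a\le|A_0|/2$, and $P'-P=\lambda\mathbf 1_{A_0}\mathbf e_1^\top$. The spectral distance between the two spans is at least

$$\frac{\|(I-\Pi)P'\|}{\|P'\|}\ge\frac{\lambda\sqrt{|A_0|/2}}{\|P'\|}\ge c\sqrt{\alpha r}.$$

Both matrices explain the same $Y$, so every estimator errs by at least half of this on one of them. ∎
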